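# On the Optimal Risk of In-Context Learning with Incomplete, Incoherent Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based in-context learning (CB-ICL) models label probabilities as a linear function of a frozen $K$-dimensional embedding, plus a residual of mean square $\mathbf R^2$. For prompts much shorter than $K$, its known risk bound contains a penalty that $\mathbf R^2$ does not control. We determine how far this bound can be improved for *incoherent* embeddings. These are the embeddings for which the whitened inner product of two independent inputs has $L^p$ norm at most $pK^\delta$ for all $p\ge2$, where $1/2<\delta<1$.

Consider two labels, a known input distribution, deterministic tasks with $\mathbf R^2\le\rho<1/2$, and $K^\tau$ random demonstrations. As $K\to\infty$, the minimax mean-squared risk converges to

$$
\frac12\ \text{ if }\tau<\delta,\qquad \min\Big\{\frac12,\frac{\pi}{\pi-2}\,\rho\Big\}\ \text{ if }\delta<\tau<1,\qquad \rho\ \text{ if }\tau>1 .
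$$

For noisy labels, the middle value is given by a Gaussian variational formula and is asymptotic to $1/(4\ln(1/\rho))$ as $\rho\to0$. In the middle range, the lower bound holds even against adaptive selection of demonstrations from a polynomial pool. The upper bound extends to any fixed number of labels, but we do not give an efficient algorithm for it.

## 1 Introduction

In-context learning (ICL) predicts the label of a query from demonstrations in the prompt, with the language model held fixed (Brown et al., 2020). Tang, Peng and Huang (2025) study it through the decomposition

$$
P_{Y|X}(y|x)=\underline\alpha^{\mathrm T}f(x,y)+R(x,y).
$$

Here $f$ is the pre-trained embedding, $\underline\alpha$ is the concept of the prompt, and $R$ is what the embedding misses. Their CB-ICL predictor estimates the concept by least squares. They attribute its success to a small residual together with nearly deterministic labels, and their experiments show accuracy rising as $\mathbf R^2$ falls.

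Their Theorem 4.4 bounds the risk by $\mathbf R^2$ plus several other terms. One of these measures the part of the concept outside the span of the demonstrations. When the number $n$ of demonstrations is much smaller than $K$, this term can keep CB-ICL at chance level even if $\mathbf R^2=0$ and the labels are deterministic (Appendix B.2). This leaves open whether a small residual gives *any* predictor a guarantee from such prompts, and what the best guarantee is.

We answer both questions for incoherent embeddings. Incoherence is measured by the *cross-leverage*, the whitened inner product between the embeddings of two independent inputs. It can be as small as $\sqrt K$, whereas the average leverage of an input with itself is $K$. The contributions are as follows.

- For a fixed number of labels and a known input distribution, it suffices that $n$ exceed the cross-leverage by a small polynomial factor. Random demonstrations then give risk at most $\frac{\pi}{\pi-2}\mathbf R^2+o(1)$ on every deterministic task. No sparsity of the concept or independence of the features is assumed.
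- The constant $\frac{\pi}{\pi-2}\approx2.752$ is optimal. It cannot be lowered with $o(K/\log K)$ demonstrations, even if they are selected adaptively for the query from a polynomial pool.
- For two labels with arbitrary noise, we find the optimal risk in the same range of prompt lengths. It decays only logarithmically as $\mathbf R^2\to0$.
- For two labels and random demonstrations, these bounds determine the limiting minimax risk at every polynomial prompt length other than the two transition points.

## 2 Related Works

### 2.1 Risk Bounds for In-Context Learning

The model and the risk studied here are those of Tang, Peng and Huang (2025). Other analyses treat ICL as conditional probability estimation (Liu et al., 2025), as regression in a concept subspace (Tang, Jiang, Karray and Hu, 2026), or as domain adaptation through retrieval (Zhu et al., 2026). Our question concerns a fixed embedding and the best possible dependence on its residual.

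### 2.2 Learning with Fewer Labels than Features

For isotropic features with bounded fourth moments, Kong and Valiant (2018) show that $O(\sqrt K)$ labels suffice to *estimate* the residual of the best linear fit. We show that, under bounds on higher moments and with deterministic labels, slightly more suffice to *predict* within a constant factor of that residual.

The closest prediction results concern polynomials of degree $d$ on the cube $\{\pm1\}^m$. Linial, Mansour and Nisan (1993) attain the residual $t$ with about $m^d$ examples. Eskenazis and Ivanisvili (2022) need only $O_d(\log m)$ examples when $t=0$. Eskenazis, Ivanisvili and Streck (2023) use $O_d(\log m)$ examples to obtain error $t^{1+o(1)}d^{1/2+o(1)}$ for Boolean functions and $O(d^2\log d/\log(1/t))$ for bounded functions. Their proofs use the junta theorems of Bourgain (2002) and Dinur et al. (2007).

Thus the contrast between linear and logarithmic dependence is known on the cube. The number $2/\pi$ is also familiar there, from Friedgut, Kalai and Naor (2002) and the "$2/\pi$ theorem" of Khot et al. (2007). Our upper bound uses more examples than the junta-based results. In exchange it requires no product structure, and its constant is exact and does not depend on a degree.

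The proof is related to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) and to the Gaussianity of typical projections (Diaconis and Freedman, 1984). Deducing normality from high cumulants alone, through the theorem of Marcinkiewicz (1939), is an idea of Janson (1988). The lower bound is a form of the Gap-Hamming obstruction (Chakrabarti and Regev, 2012) and uses an inequality of Hadar et al. (2019).

## 3 Model Formulation

**Prompts and Tasks.** Inputs lie in a finite set $\mathcal X$ of arbitrary size and have a law $P_X$ with full support. Labels lie in $[M]=\{1,\dots,M\}$. A *task* is a conditional distribution $P_{Y|X}$. Throughout, $S$ is either $\{0,1\}$ or $[0,1]$, and a task is *$S$-valued* if all its probabilities lie in $S$. These two choices give the deterministic tasks and all tasks, respectively.

*Random demonstrations* are $n$ independent draws from $P_XP_{Y|X}$, and the query $X_Q\sim P_X$ is independent of them. With *selected demonstrations*, the predictor sees $X_Q$ and a pool of $N$ independent inputs, and then requests the labels of $n$ pool inputs adaptively.

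**Semantic Embeddings.** Write

$$
f(x)=[f(x,1),\dots,f(x,M)]\in\mathbb R^{K\times M},\qquad \mathbf F_Q=\mathbb E[f(X)f(X)^{\mathrm T}].
$$

The residual of a task is

$$
\mathbf R^2=\min_{\underline\alpha}\sum_{x,y}P_X(x)\big(P_{Y|X}(y|x)-\underline\alpha^{\mathrm T}f(x,y)\big)^2 .
$$

An embedding is *normalized* if $f_K=1/\sqrt M$ and, for all $x$ and $k<K$, we have $\sum_yf_k(x,y)=0$ and $\sum_yf_k^2(x,y)=1$. Our lower bounds use normalized embeddings, as in CB-ICL. The upper bounds do not need normalization.

**Cross-Leverage.** For independent $X,X'\sim P_X$, define

$$
s(x,x')=\big\|f(x)^{\mathrm T}\mathbf F_Q^\dagger f(x')\big\|_F,\qquad D_p=\big(\mathbb E\,s(X,X')^p\big)^{1/p}.
$$

We always have $D_2^2=\operatorname{rank}\mathbf F_Q$. If the $L^p$ and $L^2$ norms of linear functions of the embedding are comparable, then $D_p=O(\sqrt K)$ (Appendix B.1).

**Mean-Squared Excess Risk.** A predictor outputs a probability vector $\hat P_{Y|X}(\cdot|X_Q)$. It knows $f$ and, unless stated otherwise, $P_X$. Its risk is

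$$
\mathbb E\sum_y\big(\hat P_{Y|X}(y|X_Q)-P_{Y|X}(y|X_Q)\big)^2 .
$$

## 4 Theoretical Analyses

### 4.1 The Gaussian Benchmark

The optimal risk is described by a scalar problem. Let $U$ take finitely many values, let $Z\sim\mathcal N(0,1)$ be independent of $U$, and let $W$ be an $S$-valued variable on the same space. Define

$$
\phi_S(t)=\sup\Big\{\mathbb E\operatorname{Var}(W|U):\ \mathbb E\big(W-a(U)-b(U)Z\big)^2\le t\Big\},\tag{1}
$$

where the supremum is over all such variables and all real functions $a,b$. Here $U$ stands for what the predictor knows, $W$ for the label probability, and $a(U)+b(U)Z$ for its linear approximation.

**Lemma 4.1.** *The function $\phi_S$ is nondecreasing, concave and continuous, with $\phi_S(0)=0$. Moreover,*

$$
\phi_{\{0,1\}}(t)=\min\Big\{\frac14,\frac{\pi}{\pi-2}\,t\Big\},\qquad \phi_{[0,1]}(t)=\frac{1+o(1)}{8\ln(1/t)}\quad\text{as }t\to0 .
$$

*Proof.* See Appendix A.1.

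### 4.2 Incomplete Models with Random Demonstrations

**Theorem 4.2.** *For every $M\ge2$ and $\gamma,\eta\in(0,1)$, there are an even integer $p\ge8$ and an integer $n_0$ with the following property. Suppose that $n\ge n_0$ and $D_p\le n^{1-\gamma}$. Then, with $n$ random demonstrations:*

*(a) For each $S$ and $\rho\ge0$, some predictor has risk at most $M\phi_S(\rho/M)+\eta$ on every $S$-valued task with $\mathbf R^2\le\rho$.*

*(b) A single predictor has risk at most $\frac{\pi}{\pi-2}\mathbf R^2+\eta$ on every deterministic task.*

*Proof.* See Appendix A.2.

The proof shows that, under any prior on tasks, the prompt contains a statistic given which the linear score $\underline\alpha^{\mathrm T}f(X_Q,y)$ is almost Gaussian. A Gaussian of appreciable variance cannot approximate a label probability well. Any remaining uncertainty therefore forces a residual, and (1) measures how much.

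Two consequences deserve mention.

- The dimension does not appear in the hypothesis. If $D_p=O_p(\sqrt K)$ for every $p$, then $K^{1/2+\epsilon}$ demonstrations suffice for any fixed $\epsilon>0$, although they span a vanishing fraction of the embedding space.
- Fix $d\ge1$. A function $\{\pm1\}^m\to\{\pm1\}$ with Fourier weight $t$ above degree $d$ can be learned to expected squared error $\frac{\pi}{\pi-2}t+o(1)$ from $m^{d/2+\epsilon}$ uniform examples. This follows from part (b) and Appendix B.1.

Unlabelled data can replace knowledge of $P_X$.

**Corollary 4.3.** *For every $M,\gamma,\eta$ as above, there are $p,n_0$ such that the following holds when $n\ge n_0$ and $D_{2p}\le n^{1-\gamma}$. The guarantee of Theorem 4.2(b) is attained by a predictor that receives $n^p$ additional independent inputs instead of $P_X$.*

*Proof.* See Appendix A.3.

### 4.3 Incomplete Models with Selected Demonstrations

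The next theorem shows that Theorem 4.2 cannot be improved, even with almost $K$ demonstrations chosen for the query.

**Theorem 4.4.** *Let $M=2$, and fix $S$ and $\rho,\eta>0$. There are a constant $C$ and normalized embeddings, one for each large $K$, that satisfy $D_p\le C\sqrt{pK}$ for all $p\ge2$ and have the following property. Suppose that $n\ge1$ and $n\log(2N)=o(K)$. Then, for large $K$, every predictor that selects $n$ demonstrations from a pool of size $N$ has risk at least*

$$
2\phi_S(\rho/2)-\eta
$$

*on some $S$-valued task with $\mathbf R^2\le\rho$.*

*Proof.* See Appendix A.4.

This covers every similarity-based selection rule, including the "golden" demonstrations of Tang, Peng and Huang (2025).

### 4.4 The Minimax Risk

Fix $\delta\in(1/2,1)$. Let $\mathcal E_K$ consist of the pairs $(f,P_X)$ for which $f$ is normalized, has dimension $K$ and two labels, and satisfies $D_p\le pK^\delta$ for all $p\ge2$. For $n$ random demonstrations, define

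$$
\mathfrak R_S(K,n,\rho)=\sup_{(f,P_X)\in\mathcal E_K}\ \inf_{\text{predictors}}\ \sup_{\substack{S\text{-valued tasks}\\ \mathbf R^2\le\rho}}\text{risk}.
$$

**Theorem 4.5.** *For $\rho\in[0,1/2)$,*

$$
\lim_{K\to\infty}\mathfrak R_S\big(K,\lfloor K^\tau\rfloor,\rho\big)=
\begin{cases}
1/2, & 0<\tau<\delta,\\
2\phi_S(\rho/2), & \delta<\tau<1,\\
\rho, & \tau>1 .
\end{cases}
$$

*Proof.* See Appendix A.5.

For this class of embeddings, the theorem has three implications.

- The cross-leverage determines when learning becomes possible. The dimension determines when the coefficient of $\mathbf R^2$ drops to one. Between these two scales, a longer prompt does not improve the limiting worst-case risk.
- In the middle range, deterministic tasks can be guaranteed a risk below chance exactly when $\rho<\frac12-\frac1\pi\approx0.182$.
- Deterministic labels matter for more than variance. In the middle range, a small target risk $\epsilon$ requires $\rho=(1-2/\pi)\epsilon$ for deterministic tasks, but $\rho=\exp(-(1+o(1))/(4\epsilon))$ for noisy tasks.

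### 4.5 The Label Error Probability

The same constant governs classification.

**Corollary 4.6.** *Under the hypotheses of Theorem 4.2, some randomized label predictor errs with probability at most $\frac{\pi}{\pi-2}\mathbf R^2+\eta$ on every deterministic task. For $S=\{0,1\}$, Theorem 4.4 also holds with the error probability in place of the risk.*

*Proof.* See Appendix A.6.

## 5 Conclusion

For incoherent embeddings and two labels, we have determined the limiting worst-case risk as a function of the residual and the prompt length, away from two transition exponents. A small residual already gives a guarantee when the prompt is far shorter than the embedding dimension. For deterministic tasks, the optimal factor in this range is $\pi/(\pi-2)$.

The results are asymptotic and do not explain prompts of constant length. The constants $p,n_0$ come from a compactness argument, and the predictor comes from the minimax theorem. It remains open whether an efficient predictor attains the same factor, and whether selecting demonstrations can remove the incoherence assumption.

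## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 4.1

Monotonicity is immediate. Concavity follows by mixing two feasible choices in (1) and recording the choice in $U$. At $t=0$, boundedness of $W$ forces $b=0$, so $\phi_S(0)=0$. Continuity at zero follows from the two formulas proved below, and continuity elsewhere follows from concavity.

**Case 1: $S=\{0,1\}$.** Let $\Phi$ be the standard normal distribution function. Condition on $U$, and choose $z\in[-\infty,\infty]$ with $\mathbb P(W=1)=1-\Phi(z)$. Among events of this probability, $\{Z>z\}$ maximizes the integral of $Z$. By symmetry, $(\mathbb E\,WZ)^2\le e^{-z^2}/(2\pi)$.

Enclosing a square in a disc gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$, which says that $e^{-z^2}\le4\operatorname{Var}W$. Hence

$$
\mathbb E(W-a-bZ)^2\ge\operatorname{Var}W-(\mathbb E\,WZ)^2\ge(1-2/\pi)\operatorname{Var}W .
$$

Averaging over $U$ and using $\operatorname{Var}(W|U)\le1/4$ gives the upper bound. The variable $W=\mathbf 1\{Z>0\}$ has variance $1/4$ and residual $(1-2/\pi)/4$. Mixing it with $W=0$ attains the bound.

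**Case 2: $S=[0,1]$.** For $b>0$, put $h(b)=\mathbb E(bZ-\frac12)_+^2$. This function is increasing, and

$$
b^2\,\mathbb P\big(Z\ge1+\tfrac1{2b}\big)\le h(b)\le\tfrac12b^2e^{-1/(8b^2)} .
$$

For the lower bound, take $b^2=1/(8\ln(1/t))$ and let $W$ be $\frac12+bZ$ clipped to $[0,1]$. For small $t$ its residual is $2h(b)\le t$, and its variance is $(1+o(1))b^2$.

For the upper bound, let $e(U)=\mathbb E[(W-a(U)-b(U)Z)^2|U]$. Since $W\in[0,1]$, we have $e(U)\ge h(|b(U)|)$. Fix $\epsilon>0$ and put $b_0^2=(1+\epsilon)/(8\ln(1/t))$. Markov's inequality gives

$$
\mathbb P(|b(U)|>b_0)\le t/h(b_0)\le t^{\epsilon/(1+\epsilon)-o(1)} .
$$

Also $\operatorname{Var}(W|U)\le\min\{1,(|b(U)|+\sqrt{e(U)})^2\}$. Therefore

$$
\mathbb E\operatorname{Var}(W|U)\le(b_0+\sqrt t)^2+t^{\epsilon/(1+\epsilon)-o(1)}=(1+o(1))b_0^2 .
$$

Letting $\epsilon\to0$ completes the proof. ∎

### A.2 Proof of Theorem 4.2

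The proof has four steps. First, we show that high posterior cumulants are small after averaging over a fresh batch of demonstrations. Second, we find a batch for which the averaging can be removed. Third, we deduce that the posterior is almost Gaussian. Finally, we apply (1) and the minimax theorem.

**Notation.** Give $\Omega=\mathcal X\times[M]$ the law $\nu(x,y)=P_X(x)/M$, and regard a task as a function $P:\Omega\to S$. The orthogonal projection of $L^2(\nu)$ onto the span of the features has kernel

$$
k(\omega,\omega')=Mf(\omega)^{\mathrm T}\mathbf F_Q^\dagger f(\omega').
$$

Write $k_\omega=k(\omega,\cdot)$ and $g(\omega)=\langle k_\omega,P\rangle$. Then $\|g\|\le1$, $\|P-g\|^2=\mathbf R^2/M$, and $\langle k_\omega,k_{\omega'}\rangle=k(\omega,\omega')$.

Incoherence enters through one inequality. For $r\le p$ and $T\in L^2(\nu^r)$,

$$
\mathbb E_\omega\big|\langle T,k_\omega^{\otimes r}\rangle\big|\le\|T\|\,(MD_p)^{r/2}.\tag{2}
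$$

Indeed, the left side equals $\langle T,\mathbb E\,c_\omega k_\omega^{\otimes r}\rangle$ for suitable signs $c_\omega$, and

$$
\|\mathbb E\,c_\omega k_\omega^{\otimes r}\|^2\le\mathbb E|k(\omega,\omega')|^r\le(MD_p)^r .
$$

**Adding noise to the demonstrations.** Fix an integer $q\ge1$ and $\beta>0$ with $8pq\beta\le1$, and let $\Xi=\{j\beta:j=-q,\dots,q\}$. For a demonstration $(X_i,Y_i)$, draw $B_i$ uniformly from $[M]$ and set $\omega_i=(X_i,B_i)$. Then draw $\xi_i=\xi\in\Xi$ with probability $(1+\xi\mathbf 1\{Y_i=B_i\})/(2q+1)$.

Given the task, the observations $O_i=(\omega_i,\xi_i)$ are independent, with law

$$
\nu(\omega)\,\frac{1+\xi P(\omega)}{2q+1}.\tag{3}
$$

From now on, $P$ is drawn from a finitely supported prior. We write $\kappa$ for a joint cumulant and $\kappa_r$ for the $r$th cumulant of a single variable.

**Lemma A.1.** *For $2\le r\le p$ and $m\ge1$, define*

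$$
\bar\kappa(z_1,\dots,z_r)=\mathbb E\big[\kappa\big(P(z_1),\dots,P(z_r)\,\big|\,O_1,\dots,O_m\big)\big].
$$

*There is a constant $C$, depending only on $p$ and $q$, such that for every prior*

$$
\|\bar\kappa\|_{L^2(\nu^r)}\le C\big(m\,(m\beta^2)^{-r/2}+\beta^{2q}\big).
$$

*Proof.* We express $\bar\kappa$ as a finite difference of a log-likelihood. Lagrange interpolation gives weights $w:\Xi\to\mathbb R$ with $|w|\le C/\beta$ and

$$
\sum_{\xi\in\Xi}w(\xi)\xi^j=\mathbf 1\{j=1\}\qquad(0\le j\le2q).
$$

For $j>2q$, this sum has absolute value at most $C(q\beta)^{j-1}$.

Fix $z_1,\dots,z_r$, and put

$$
H(t_1,\dots,t_r)=\log\mathbb E\Big[\prod_{a=1}^r\big(1+t_aP(z_a)\big)\,\Big|\,O_1,\dots,O_m\Big].
$$

The functions $1+tP$ and $e^{tP}$ agree to first order in $t$. Hence the coefficient of $t_1\cdots t_r$ in $H$ is the conditional joint cumulant.

On the complex polydisc $|t_a|\le1/(4r)$, the product is within $e^{1/4}-1<0.3$ of $1$. So $H$ is analytic there and $|H|\le1$. By Cauchy's estimate, its Taylor coefficients of total degree $j$ are at most $(4r)^j$ in absolute value. Applying the weights in each variable, and using $4rq\beta\le1/2$, gives

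$$
\sum_{t\in\Xi^r}H(t)\prod_aw(t_a)=\kappa\big(P(z_1),\dots,P(z_r)\,\big|\,O_1,\dots,O_m\big)+O(\beta^{2q}).\tag{4}
$$

Now take $m+r$ observations. With $P'$ an independent draw from the prior, define

$$
\Psi=\log\mathbb E_{P'}\prod_{i=1}^{m+r}\big(1+\xi_iP'(\omega_i)\big),\qquad
\zeta_i=\frac{(2q+1)\,w(\xi_i)}{1+\xi_iP(\omega_i)},
$$

$$
\Theta=\binom{m+r}{r}^{-1}\sum_{|I|=r}\bar\kappa(\omega_I)\prod_{i\in I}\zeta_i .
$$

We have $|\Psi|\le m+r$ and $|\zeta_i|\le C/\beta$.

Condition on $P$ and all the $\omega_i$. By (3), the expectation of $\zeta_i\psi(\xi_i)$ is $\sum_\xi w(\xi)\psi(\xi)$ for any function $\psi$. In particular, the $\zeta_i$ are conditionally independent with mean zero. The summands of $\Theta$ are therefore orthogonal, and

$$
\mathbb E\,\Theta^2\le C(m\beta^2)^{-r}\|\bar\kappa\|^2 .
$$

By symmetry, $\mathbb E[\Psi\Theta]$ can be computed using only $I=\{m+1,\dots,m+r\}$. By Bayes' rule, $\Psi$ is a function of $O_1,\dots,O_m$ plus $H(\xi_I)$, with $z=\omega_I$. The first part contributes zero. Thus (4) gives

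$$
\mathbb E[\Psi\Theta]\ge\|\bar\kappa\|^2-C\beta^{2q}\|\bar\kappa\| .
$$

The Cauchy–Schwarz inequality bounds the left side by $Cm(m\beta^2)^{-r/2}\|\bar\kappa\|$, which proves the lemma. ∎

Lemma A.1 bounds a signed average, in which rare posteriors with large cumulants could cancel the typical ones. The next lemma excludes this at a suitable time.

**Lemma A.2.** *Fix $3\le r_0\le p$ with $p$ even. Consider a sequence of random variables $G$ on finite probability spaces with filtrations $\mathcal F_0\subset\dots\subset\mathcal F_{L^2}$. Suppose that $L\to\infty$, that $\log(1+\mathbb EG^p)=o(L)$, and that*

$$
\max_{i<L^2}\ \max_{r_0\le r\le p}\ \mathbb E\Big|\,\mathbb E\big[\kappa_r(G|\mathcal F_{i+1})\,\big|\,\mathcal F_i\big]\Big|\to0 .\tag{5}
$$

*Then there are indices $i$ such that, for $r_0\le r\le p$,*

$$
\frac{\kappa_r(G|\mathcal F_i)}{\big(1+\mathbb E[(G-\mathbb E[G|\mathcal F_i])^p|\mathcal F_i]\big)^{r/p}}\to0\quad\text{in probability.}
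$$

*Proof.* Let $V_i=1+\min_c\mathbb E[(G-c)^p|\mathcal F_i]$, with minimizer $c_i$. Using $c_i$ as a candidate at time $i+1$ shows that $V_i$ is a supermartingale. By Jensen's inequality, $\mathbb E\log V_i$ is nonincreasing and lies in $[0,\log(1+\mathbb EG^p)]$.

There are $L$ consecutive windows of length $L$. On one of them, say $[a,a+L]$, the quantity $\mathbb E\log V_i$ decreases by $o(1)$. All estimates below are uniform over $i$ in this window.

The ratio $u_i=V_i/V_a$ satisfies $\mathbb Eu_i\le1$ and $\mathbb E\log u_i\ge-o(1)$. Since $(\sqrt u-1)^2\le u-1-\log u$, we get $\mathbb E(\sqrt{u_i}-1)^2=o(1)$. By Cauchy–Schwarz,

$$
\mathbb E|u_i-1|=o(1).\tag{6}
$$

Put $\tilde G=(G-c_a)/V_a^{1/p}$ and $\mu_{j,i}=\mathbb E[\tilde G^j|\mathcal F_i]$. The variable $\mu_{p,i}+1/V_a$ has mean $1$ and is at least $u_i$. Hence

$$
\mathbb E\big|\mu_{p,i}-(1-1/V_a)\big|\le2\,\mathbb E(1-u_i)_+=o(1).\tag{7}
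$$

For $j<p$, truncate at $A=L^{1/(4p)}$. Since $\mathbb E\tilde G^p\le1$, the variable $\tilde G^j\mathbf 1\{|\tilde G|>A\}$ has $L^1$ norm at most $1/A$. The martingales

$$
\mathbb E\big[\tilde G^j\mathbf 1\{|\tilde G|\le A\}\,\big|\,\mathcal F_i\big],\qquad 1\le j<p,
$$

have expected squared increments summing to at most $pA^{2p}=p\sqrt L$ over the window. At some step $i$, their expected squared increments therefore sum to at most $p/\sqrt L$. For this $i$, together with (7), we obtain

$$
\mathbb E|\mu_{j,i+1}-\mu_{j,i}|=o(1)\qquad(1\le j\le p).
$$

For $r\le p$, the cumulant $\kappa_r(\tilde G|\mathcal F_i)$ is a fixed polynomial in the $\mu_{j,i}$. Both it and these moments are bounded in absolute value by $C(1+\mu_{p,i})$, which is uniformly integrable by (7). The same holds at time $i+1$. Consequently,

$$
\mathbb E\big|\kappa_r(\tilde G|\mathcal F_{i+1})-\kappa_r(\tilde G|\mathcal F_i)\big|=o(1).
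$$

For $r\ge2$, the conditional cumulants of $\tilde G$ are those of $G$ divided by $V_a^{r/p}$. This factor is $\mathcal F_i$-measurable and at least $1$. So (5) yields

$$
\mathbb E\big|\kappa_r(G|\mathcal F_i)/V_a^{r/p}\big|=o(1)\qquad(r_0\le r\le p).
$$

By (6), the ratio still tends to zero in probability when $V_a$ is replaced by $V_i$. Finally, $V_i$ is at most one plus the conditional $p$th central moment. ∎

We next use the theorem of Marcinkiewicz (1939): *if a characteristic function is the exponential of a polynomial, then that polynomial has degree at most two.* Let $d_2$ denote the quadratic Wasserstein distance.

**Lemma A.3.** *For every $r_0\ge3$ and $\eta'>0$, there are an even $p\ge r_0$ and $\epsilon>0$ with the following property. Let $G$ be bounded and centered, with variance $\sigma^2$. If*

$$
|\kappa_r(G)|\le\epsilon\,(1+\mathbb EG^p)^{r/p}\qquad(r_0\le r\le p),
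$$

*then $d_2^2(G,\mathcal N(0,\sigma^2))\le\eta'(1+\sigma^2)$.*

*Proof.* Put $B=(1+\mathbb EG^p)^{1/p}$ and $c=\max\{1,\max_{2\le r<r_0}|\kappa_r(G)|^{1/r}\}$. For $\epsilon\le1$, the hypothesis gives $|\kappa_r(G)|\le\max\{c,\epsilon^{1/p}B\}^r$ for all $r\le p$. By the moment–cumulant formula,

$$
B^p\le1+C_p(c^p+\epsilon B^p).
$$

Thus $B\le C_p'c$ once $\epsilon\le1/(2C_p)$. We can therefore choose $\epsilon=\epsilon_p$ so small that the hypothesis implies $|\kappa_r(G/c)|\le1/p$ for $r_0\le r\le p$.

Suppose that for every even $p\ge r_0$ there is a counterexample $G_p$ with this $\epsilon_p$. Along a subsequence, every cumulant of $G_p/c_p$ converges, and the limits of order at least $r_0$ vanish. All moments then converge, so a further subsequence converges weakly to a law with the limiting moments.

The exponential generating series of these moments is the exponential of a polynomial. It is entire, so it is the moment generating function of the limit law. By the theorem of Marcinkiewicz, that law is Gaussian, possibly degenerate.

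It follows that $\kappa_r(G_p/c_p)\to0$ for every $r\ge3$. Hence $c_p=\max\{1,\sigma_p\}$ for large $p$ in the subsequence. Weak convergence and convergence of second moments imply convergence in $d_2$, so

$$
d_2^2\big(G_p,\mathcal N(0,\sigma_p^2)\big)=o(c_p^2)=o(1+\sigma_p^2).
$$

This is a contradiction. ∎

We can now bound the Bayes risk.

**Lemma A.4.** *There are $p,n_0$, depending only on $M,\gamma,\eta$, such that the following holds when $n\ge n_0$ and $D_p\le n^{1-\gamma}$. Every finitely supported prior on $S$-valued tasks has Bayes risk at most $M\phi_S(\mathbb E\mathbf R^2/M)+\eta$.*

*Proof.* Choose $\eta'\in(0,1)$ with $M\phi_{[0,1]}(6\sqrt{\eta'})\le\eta$. Let $r_0=\lceil8/\gamma\rceil$, and take $p,\epsilon$ from Lemma A.3. Set

$$
q=\lceil(2p+4)/\gamma\rceil,\qquad\beta=n^{-\gamma/8},\qquad L=\lfloor n^{\gamma/8}\rfloor,\qquad m=\lfloor n/L^2\rfloor .
$$

For large $n$, we have $8pq\beta\le1$ and $m\beta^2\ge n^{1-\gamma/2}/2$.

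Form $L^2$ batches of $m$ observations each. Draw $\omega\sim\nu$ independently, and put $G=g(\omega)$ and $W=P(\omega)$. Let $\mathcal F_i$ be generated by $\omega$ and the first $i$ batches. Taking $T=P^{\otimes p}$ in (2) gives $\mathbb EG^p\le(Mn)^{p/2}$, so $\log(1+\mathbb EG^p)=o(L)$.

Apply Lemma A.1 with the posterior after $i$ batches as the prior. By multilinearity of cumulants,

$$
\mathbb E\big[\kappa_r(G|\mathcal F_{i+1})\,\big|\,\mathcal F_i\big]=\langle\bar\kappa,k_\omega^{\otimes r}\rangle .
$$

For $r_0\le r\le p$, inequality (2) bounds the expected absolute value of this expression by

$$
Cn^{(1-\gamma)r/2}\big(n\cdot n^{-(1-\gamma/2)r/2}+n^{-\gamma q/4}\big)\le C\big(n^{1-\gamma r/4}+n^{p/2-\gamma q/4}\big)\le\frac{2C}{n}.
$$

Thus Lemma A.2 applies along every sequence of admissible embeddings and priors with $n\to\infty$. Its conclusion is therefore uniform over them.

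By Lemma A.3, for $n\ge n_0$ there is an index $i$ such that the atoms $U$ of $\mathcal F_i$ satisfying

$$
d_2^2\Big(\operatorname{Law}(G|U),\ \mathcal N\big(\mathbb E[G|U],\operatorname{Var}(G|U)\big)\Big)\le\eta'\big(1+\operatorname{Var}(G|U)\big)
$$

have total probability at least $1-\eta'$.

On these atoms, let $a(U),b(U)$ be the conditional mean and standard deviation of $G$. Enlarge the space by a standard normal $Z$ that realizes an optimal coupling. On the other atoms, put $a=b=0$ and take an independent standard normal $Z$. Since $Z$ has the same law on every atom, it is independent of $U$.

Let $t=\mathbb E(W-G)^2=\mathbb E\mathbf R^2/M\le1$. Using $\mathbb EG^2\le1$, we get

$$
\mathbb E\big(W-a(U)-b(U)Z\big)^2\le\big(\sqrt t+\sqrt{2\eta'}\big)^2+\eta'\le t+6\sqrt{\eta'} .
$$

The observations are randomized functions of the demonstrations, so the Bayes risk is at most $M\,\mathbb E\operatorname{Var}(W|U)$. By (1), this is at most $M\phi_S(t+6\sqrt{\eta'})$. A nonnegative concave function on $[0,\infty)$ is subadditive, and $\phi_S\le\phi_{[0,1]}$. The Bayes risk is therefore at most $M\phi_S(t)+\eta$. ∎

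**Completion of the proof.** Since $\mathcal X$ is finite, the predictors form a compact convex set. The risk is continuous and convex in the predictor, and its average is affine in the prior. The minimax theorem (Fan, 1953) therefore allows us to exchange the minimum over predictors with the supremum over finitely supported priors.

For (a), apply Lemma A.4 to priors supported on tasks with $\mathbf R^2\le\rho$. For (b), use the payoff "risk minus $\frac{\pi}{\pi-2}\mathbf R^2$" on deterministic tasks. Its Bayes value is at most $\eta$ by Lemmas A.4 and 4.1. ∎

### A.3 Proof of Corollary 4.3

Take $p$ from Theorem 4.2 with parameters $\gamma/2$ and $\eta/2$. List all $N=n^p+n+1$ inputs, including the demonstrations and the query, in random order as $x_1,\dots,x_N$. Regard $[N]$ with the uniform law as a new input space, and mark its quantities with hats. Use the predictor of Theorem 4.2(b) for this space when its hypothesis holds, and predict arbitrarily otherwise.

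Given the list, the positions of the demonstrations and the query form a uniform sample without replacement. Their law is within $(n+1)^2/N=o(1)$ in total variation of sampling with replacement. Using the population minimizer $\underline\alpha$ shows that $\mathbb E\hat{\mathbf R}^2\le\mathbf R^2$. Since the loss is at most $2$, it remains to prove that $\hat D_p\le n^{1-\gamma/2}$ with probability $1-o(1)$.

Restrict to the range of $\mathbf F_Q$ and whiten, so that $\mathbf F_Q=I$. Then $\|f(x)\|_F^2=\mathbb E\,s(x,X')^2$, and Jensen's inequality gives $\mathbb E\|f(X)\|_F^{2p}\le D_{2p}^{2p}$. In particular,

$$
\mathbb E\|\hat{\mathbf F}_Q-I\|_F^2\le\mathbb E\|f(X)\|_F^4/N\le n^4/N=o(1).
$$

So $\hat{\mathbf F}_Q\succeq I/2$ with probability $1-o(1)$.

On this event, put $T=\sum_{j,y}f(x_j,y)^{\otimes p}$. Then

$$
\sum_{j,j',y,y'}\big(f(x_j,y)^{\mathrm T}\hat{\mathbf F}_Q^{-1}f(x_{j'},y')\big)^p=\big\|(\hat{\mathbf F}_Q^{-1/2})^{\otimes p}T\big\|^2\le2^p\|T\|^2\le2^p\sum_{j,j'}s(x_j,x_{j'})^p .
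$$

Hence $\hat D_p^p\le CN^{-2}\sum_{j,j'}s(x_j,x_{j'})^p$, where $C$ depends only on $M$ and $p$. Since $s(x,x)\le\|f(x)\|_F^2$, the right side has expectation at most

$$
C\big(D_p^p+D_{2p}^{2p}/N\big)\le2Cn^{(1-\gamma)p}.
$$

Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 4.4

We realize a nearly optimal choice in (1) as a random task, and then show that the prompt reveals almost nothing about its Gaussian part.

**The embeddings.** Let $\mu$ be a law on $[J]$ with full support, and let $d\ge0$ satisfy $J(d+1)\le K-1$. An input is $x=(u,v)$, where $u\sim\mu$ and $v$ is independent and uniform on $\{\pm1\}^K$. Put $\sigma_j(u)=1$ for $u\ge j$ and $\sigma_j(u)=-1$ otherwise. These $J$ functions span all functions of $u$.

Let $h_1,\dots,h_{K-1}$ list the functions $\sigma_j(u)$ and $\sigma_j(u)v_i$, for $j\le J$ and $i\le d$, followed by as many further coordinates $v_{d+1},\dots,v_{d'}$ as needed. Define

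$$
f_k(x,1)=-f_k(x,2)=h_k(x)/\sqrt2\quad(k<K),\qquad f_K=1/\sqrt2 .
$$

This embedding is normalized, and we call it $\mathsf E(\mu,d)$. Replacing each $\sigma_j$ by $\mathbf 1\{u=j\}/\sqrt{\mu(j)}$ gives an orthonormal basis of the same span. Therefore

$$
s(x,x')^2=1+\bigg(\frac{\mathbf 1\{u=u'\}}{\mu(u)}\Big(1+\sum_{i\le d}v_iv_i'\Big)+\sum_{d<i\le d'}v_iv_i'\bigg)^2 .
$$

Khintchine's inequality gives

$$
D_p\le1+\frac{1+\sqrt{pd}}{\min_j\mu(j)}+\sqrt{pK}.\tag{8}
$$

**The tasks.** By continuity of $\phi_S$, choose $t<\rho/2$ and a feasible $(U,Z,W,a,b)$ in (1) such that

$$
2\,\mathbb E\operatorname{Var}(W|U)>2\phi_S(\rho/2)-\eta .
$$

Let $\mu$ be the law of $U$, and use $\mathsf E(\mu,d)$ with $d=\lfloor(K-1)/J\rfloor-1$. By (8), $D_p\le C\sqrt{pK}$.

Draw $\theta$ uniformly from $\{\pm1\}^d$, and put $z_\theta(v)=d^{-1/2}\sum_{i\le d}\theta_iv_i$. Let $Q_d$ be the nondecreasing map for which $Q_d(Z)$ has the law of $z_\theta(v)$. The central limit theorem and equality of second moments give $Q_d(Z)\to Z$ in $L^2$.

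Independently for each input $x=(u,v)$, draw $(Z_x,W_x)$ from the law of $(Z,W)$ given $U=u$ and $Q_d(Z)=z_\theta(v)$. Set $P_{Y|X}(1|x)=W_x$. This task is $S$-valued.

The function $a(u)+b(u)z_\theta(v)$ lies in the span of the $h_k$, so

$$
\mathbf R^2\le2\sum_xP_X(x)\big(W_x-a(u)-b(u)z_\theta(v)\big)^2 .
$$

Given $\theta$, the right side has mean $2\,\mathbb E(W-a(U)-b(U)Q_d(Z))^2\le2t+o(1)$. Its variance is $O(d^22^{-K})$, since the squares are independent and $O(d)$, and $P_X(x)\le2^{-K}$. Thus $\mathbf R^2\le\rho$ with probability $1-o(1)$. As the loss is bounded, it suffices to bound the average risk over these tasks from below.

The query occurs in the pool with probability at most $N2^{-K}=o(1)$. We may therefore replace its pair by a fresh draw $(Z_Q,W_Q)$ from the same conditional law. Then $(u_Q,Z_Q,W_Q)$ has exactly the law of $(U,Z,W)$.

**What the prompt reveals.** We use the following result.

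**Lemma A.5** (Hadar et al., 2019, inequality (10)). *Two parties hold $v,\theta\in\{\pm1\}^d$. Under $\mathbb P^\varrho$, the pairs $(v_i,\theta_i)$ are independent, with unbiased coordinates of correlation $\varrho$. If $\Pi$ is the transcript of an interactive protocol of at most $\ell$ bits, then*

$$
D_{\mathrm{KL}}\big(\mathbb P^\varrho_{v,\Pi}\,\big\|\,\mathbb P^0_{v,\Pi}\big)\le\varrho^2\ell\quad\text{bits}.
$$

Give one party the first $d$ coordinates of $v_Q$, and give the other $\theta$. Make the following public: the rest of the query, the pool inputs, the predictor's coins, and independent uniform variables from which the task values and labels on the pool are generated.

The first party simulates the predictor and sends the index of each requested input. The second returns its label. This takes $\ell=n(\lceil\log_2N\rceil+1)=o(d)$ bits. Let $\mathcal B$ be the first party's full view. It determines the prediction.

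Fix $\lambda\in\mathbb R$ and take $\varrho=\lambda/\sqrt d$. The actual experiment has law $\mathbb P^0$, and $\mathbb P^\varrho$ has density

$$
\Lambda=\prod_{i\le d}(1+\varrho\,v_{Q,i}\theta_i)
$$

with respect to it. The likelihood ratio of the view is $\mathbb E[\Lambda|\mathcal B]$. Applying Lemma A.5 for each value of the public variables, followed by Pinsker's inequality, gives $\mathbb E[\Lambda|\mathcal B]\to1$ in $L^1$.

Moreover, $\log\Lambda=\lambda Q_d(Z_Q)-\lambda^2/2+O(d^{-1/2})$ and $\mathbb E\Lambda^2\le e^{\lambda^2}$. So $\Lambda-e^{\lambda Z_Q-\lambda^2/2}$ tends to zero in probability and is bounded in $L^2$. It therefore tends to zero in $L^1$, and

$$
\mathbb E[e^{\lambda Z_Q}|\mathcal B]\to\mathbb E\,e^{\lambda Z}\quad\text{in }L^1 .\tag{9}
$$

Let $\psi(U,Z)=\mathbb E[W|U,Z]$. By construction, $\mathbb E[W_Q|\mathcal B]=\mathbb E[\psi(u_Q,Z_Q)|\mathcal B]$. Linear combinations of the functions $e^{\lambda z}$ are dense in Gaussian $L^2$, and $u_Q$ is part of the view. Approximating each $\psi(u,\cdot)$ by such a combination and using (9), we obtain

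$$
\mathbb E[W_Q|\mathcal B]-\mathbb E[W_Q|u_Q]\to0\quad\text{in }L^1 .\tag{10}
$$

These variables are bounded, so the convergence also holds in $L^2$. The average risk is thus at least

$$
2\,\mathbb E\operatorname{Var}(W_Q|\mathcal B)-o(1)=2\,\mathbb E\operatorname{Var}(W|U)-o(1).
$$

All error terms are uniform over predictors, which proves the theorem. ∎

### A.5 Proof of Theorem 4.5

Put $n=\lfloor K^\tau\rfloor$. By (8), every embedding used below belongs to $\mathcal E_K$ for large $K$.

**Case 1: $\tau<\delta$.** Predicting $(\frac12,\frac12)$ has risk at most $1/2$.

For the lower bound, use $\mathsf E(\mu,0)$ with $\mu$ uniform on $J=\lfloor K^\delta/2\rfloor$ points. Let the label be a uniformly random function of $u$. These tasks are deterministic and have $\mathbf R^2=0$. With probability at least $1-n/J$, the value $u_Q$ is absent from the prompt, and its label is then a fair bit given the data. The average risk is at least $\frac12(1-n/J)\to\frac12$.

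**Case 2: $\delta<\tau<1$.** Fix $0<\gamma<1-\delta/\tau$. For each fixed $p$, we have $pK^\delta\le n^{1-\gamma}$ for large $K$. Theorem 4.2(a) gives the upper bound. Theorem 4.4 with $N=n$ gives the lower bound for $\rho>0$, and it is trivial for $\rho=0$. In both theorems, $\eta$ is arbitrary.

**Case 3: $\tau>1$.** Use $\hat{\underline\alpha}=\mathbf F_Q^\dagger\frac1n\sum_if(X_i,Y_i)$. Its expectation is a minimizer in the definition of $\mathbf R^2$. By orthogonality, the risk of $\hat{\underline\alpha}^{\mathrm T}f$ is at most

$$
\mathbf R^2+\frac1n\,\mathbb E\big[f(X,Y)^{\mathrm T}\mathbf F_Q^\dagger f(X,Y)\big]\le\mathbf R^2+\frac Kn .
$$

Projecting the prediction onto the probability simplex does not increase the risk.

For the lower bound with $\rho>0$, use $\mathsf E(\mu,0)$ with $\mu=(2\rho,1-2\rho)$. Assign independent fair labels to the inputs with $u=1$, and a fixed label to the others. Approximating by $(\frac12,\frac12)$ when $u=1$, and exactly when $u=2$, shows that $\mathbf R^2\le\rho$. With probability at least $2\rho-n2^{-K}$, the query has $u=1$ and is absent from the prompt. The average risk is therefore at least $\rho-o(1)$. ∎

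### A.6 Proof of Corollary 4.6

Fix a prior on deterministic tasks, and let $q_y$ be the posterior probability that the query has label $y$. The Bayes error is

$$
\mathbb E\big[1-\max_yq_y\big]\le\mathbb E\Big[1-\sum_yq_y^2\Big],
$$

and the right side is the Bayes mean-squared risk. Lemmas A.4 and 4.1 bound it by $\frac{\pi}{\pi-2}\mathbb E\mathbf R^2+\eta$. The minimax theorem for randomized label predictors gives the first claim.

For the second claim, run the proof in Appendix A.4 with the extremal mixture from Case 1 of Appendix A.1. For this mixture, $\bar W=\mathbb E[W|U]$ takes only the values $0$ and $1/2$. By (10), the average error probability is at least

$$
\mathbb E\min\{\bar W,1-\bar W\}-o(1)=2\,\mathbb E\operatorname{Var}(W|U)-o(1).\qquad∎
$$

## B Proofs of Properties

### B.1 Bound on the Cross-Leverage

**Proposition B.1.** *Let $p\ge2$. Suppose that for every $a\in\mathbb R^K$,*

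$$
\big(\mathbb E\|a^{\mathrm T}f(X)\|^p\big)^{1/p}\le\Gamma\big(\mathbb E\|a^{\mathrm T}f(X)\|^2\big)^{1/2}.
$$

*Then $D_p\le\Gamma^2\sqrt K$.*

*Proof.* Restrict to the range of $\mathbf F_Q$ and whiten. For fixed $x'$, we have $s(X,x')^2=\sum_y\|f(x',y)^{\mathrm T}f(X)\|^2$. By Minkowski's inequality, its $L^{p/2}$ norm is at most

$$
\Gamma^2\|f(x')\|_F^2=\Gamma^2\sum_k\|e_k^{\mathrm T}f(x')\|^2 .
$$

Taking the $L^{p/2}$ norm in $x'$ in the same way gives $D_p^2\le\Gamma^4K$. ∎

For polynomial features of degree at most $d$ on the uniform cube, hypercontractivity gives the hypothesis with $\Gamma=(p-1)^{d/2}$.

### B.2 Risk of Least Squares on Short Prompts

The following is the span argument of Warmuth and Vishwanathan (2005), written for CB-ICL.

**Proposition B.2.** *Consider $\mathsf E(\mu,0)$ with $J=1$ and $n$ random demonstrations. Suppose that $\hat{\underline\alpha}$ lies in the span of the vectors $f(X_i,y)$, as the CB-ICL estimate does. Then $\hat{\underline\alpha}^{\mathrm T}f$ has risk at least $\frac12\big(1-\frac n{K-1}\big)$ on some deterministic task with $\mathbf R^2=0$.*

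*Proof.* Here $\mathbf F_Q=I$. For $k<K$, the deterministic task $P_{Y|X}(1|x)=(1+h_k(x))/2$ has concept $\underline\alpha=(e_k+e_K)/\sqrt2$ and zero residual. The risk on this task is $\mathbb E\|\hat{\underline\alpha}-\underline\alpha\|^2$.

The first $K-1$ coordinates of $\hat{\underline\alpha}$ lie in the span of $h(X_1),\dots,h(X_n)$. This subspace has dimension at most $n$ and does not depend on $k$. The squared distances from $e_1,\dots,e_{K-1}$ to it sum to at least $K-1-n$. Averaging over $k$ proves the claim. ∎
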